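\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\lge}{\succcurlyeq}

\begin{document}

\title{{\bf Exact Lower-Tail Exponents for Sample Covariance Matrices of Log-Concave Random Vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the sample covariance matrix of $n$ independent observations from a log-concave density on $\R^p$, where $p=O(n)$. We determine $\ln\Pr\{S\lle Z\}$ up to $o(np)$, uniformly over all such densities and all matrices $Z\lge\E[S]/n$. The coordinates of an observation may be dependent. The exponent is the infimum, over covariance matrices, of a sum of two relative entropies. One is the cost of changing the law of each observation, and the other is a Gaussian term that does not involve the density. Suppose further that $Z=\rho\,\E[S]$, that $p<n$, and that $p/n$ has a positive limit. Then the exponent is asymptotically largest for the uniform distribution on a ball, and it reduces to a scalar minimization whenever the density has an irreducible symmetry group.
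\end{abstract}

\tableofcontents

\section{Introduction}

Many questions in multivariate analysis concern the probability that a random matrix lies below a given matrix. Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^p$ with density $f$ and covariance matrix $\Gamma$, and let
\[
S=\frac1{n-1}\sum_{i=1}^n(X_i-\overline X_n)(X_i-\overline X_n)^\top ,
\]
so that $\E[S]=\Gamma$. We consider the event $\{S\lle Z\}$ that $Z-S$ is positive semidefinite. When $Z=\rho\Gamma$, its probability is the lower tail of the largest eigenvalue of $\Gamma^{-1/2}S\Gamma^{-1/2}$.

The likelihood ratio (LR) method of Chen \cite{Chen} bounds the probability of an event by comparing the law of the data with a parameterized family of alternatives. One of its applications in \cite{Chen} is a bound on the probability that an inverse matrix gamma variate lies below $\rho$ times its mean. For a sample, the alternatives used there keep the observations i.i.d. The cheapest such alternative with covariance $\Sigma$ has expected log-likelihood ratio $nI_f(\Sigma)$, where
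\begin{equation}\label{defI}
I_f(\Sigma)=\inf\{D(q\|f):\ \Cov(q)=\Sigma\}
\end{equation}
and $D$ is relative entropy. In fixed dimension, Sanov's theorem says that this is the right cost. It is no longer right when $p/n\to c>0$. For example, $I_f(\Gamma)=0$, and yet for normal data the event $\{S\lle\rho\Gamma\}$ has probability exponentially small in $np$ for every $\rho<(1+\sqrt c)^2$.

For normal data the exponent can be read from the joint density of the eigenvalues; see Hiai and Petz \cite{HP}, Vivo, Majumdar and Bohigas \cite{VMB}, and, for $\beta$-ensembles, Wang and Zeng \cite{WZ}. For matrices with independent non-normal entries there are concentration bounds at speed $n^2$ \cite{GZ}. Exact exponents are known for the upper tail of the largest eigenvalue, which has speed $n$ \cite{GH,CDG}, and for the spectrum when the entries have tails heavier than normal \cite{BC}. For log-concave observations the typical behavior of $S$ is understood. This includes the Marchenko--Pastur law \cite{PP}, the order of $\|S-\Gamma\|$ \cite{ALPT}, and the limits of the extreme eigenvalues \cite{CT}. We know of no earlier determination of an exponent at speed $np$ for general log-concave observations.

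We prove that for every log-concave density, if $p=O(n)$ and $Z\lge\Gamma/n$, then
\begin{equation}\label{intro}
-\ln\Pr\{S\lle Z\}=\inf_{\Sigma}\big[\,nI_f(\Sigma)+J(\Sigma,Z)\,\big]+o(np).
\end{equation}
Here $J(\Sigma,Z)$ is the cost of forcing $S\lle Z$ in a \emph{normal} sample with covariance $\Sigma$, while the mean of $S$ is held at $\Sigma$. Thus the part of the exponent that i.i.d.\ alternatives miss is the same function of $\Sigma$ for all log-concave distributions.

Formulas of this shape have been proposed on heuristic grounds. Opper and Winther \cite{OW} approximate a partition function by matching the moments of two simpler models, and the physics papers \cite{CKPR,AHHM} replace matrices of signs by invariant matrix models at high temperature. Our proof combines the cavity method \cite{MPV} with Maxwell's argument for the normal law. The matrix $S$ depends on two observations through their sum and the outer product of their difference. We show that the mean force which the rest of the sample exerts on the pair nearly splits into a term for each observation, while the force on the difference nearly ignores the sum. A projection inequality of the type used by Johnson and Barron \cite{JB} then makes the force nearly linear. Only whole observations are ever removed, so no independence of coordinates is needed. An Ornstein--Uhlenbeck interpolation finally carries the problem to the normal case.

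Section 2 develops the method for smooth weight functions. Section 3 states (\ref{intro}) precisely and evaluates it for classes of multivariate distributions. Section 4 concludes, and the appendices contain the proofs.

The following notation is used throughout. We put $k=n-1$ and assume $n\ge3$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_1$ the trace norm. For densities $q$ and $f$,
\[
D(q\|f)=\E_q\ln\frac qf,\qquad \cF(q\|f)=\E_q\Big|\nabla\ln\frac qf\Big|^2,\qquad h(q)=-\E_q\ln q,
\]
and $W(q,f)$ is the quadratic Wasserstein distance. The letter $\Sigma$ always denotes a positive definite $p\times p$ matrix, and $h_\Sigma=\frac12\ln\det(2\pi e\Sigma)$. We write $\gamma_\Sigma$ for the law of a $k\times p$ matrix $Y$ with i.i.d.\ $N(0,\Sigma)$ rows. For any $k\times p$ matrix $Y$, the symbol $S$ means $Y^\top Y/k$. Under $\gamma_\Sigma$ this is distributed as the sample covariance matrix of $n$ normal observations.

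\section{Likelihood Ratio Method in High Dimension}

In this section the indicator of the event is replaced by a smooth weight, and $f$ is assumed to be smooth and strongly log-concave. There is no restriction on $p$.

\subsection{Construction of Parameterized Distributions}

A density $f=e^{-U}$ is called \emph{$\kappa$-regular} if $U$ is smooth and $\kappa\,\Id\lle\nabla^2U\lle\kappa^{-1}\Id$. A function $v:\R\to[0,\infty)$ is called a \emph{penalty} if it is smooth, convex, nondecreasing, and affine for all large arguments. Given a penalty, put
\[
H=k\tr v(S).
\]
Let $\G$ be the law of the sample with density proportional to $e^{-H}\prod_if(x_i)$. Under $\G$ the observations are exchangeable but dependent. Our first result says that, to leading order, each of them follows a member of the family
\[
f_{A,m}(x)\ \propto\ f(x)\exp\Big(-\frac12(x-m)^\top A(x-m)\Big).
\]

\begin{theorem}\label{T1}
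Let $f$ be $\kappa$-regular and let $v$ be a penalty. Let $r$ be the density of one observation under $\G$, and let $m$ be its mean. There is a symmetric matrix $A$ with $0\lle A\lle C\,\Id$ such that
\[
\cF(r\|f_{A,m})\le C\,p\,n^{-1/4},
\]
where $C$ depends only on $\kappa$ and $v$.
\end{theorem}

The proof is in Appendix \ref{pT1}.

\subsection{General Principle}

The dependence between the observations is accounted for by
\begin{equation}\label{defJH}
J_H(\Sigma)=\inf\{D(\Pi\|\gamma_\Sigma)+\E_\Pi H:\ \E_\Pi S=\Sigma\},
\end{equation}
where $\Pi$ ranges over laws of $k\times p$ matrices. This quantity does not involve $f$.

\begin{theorem}\label{T2}
Let $f$ be $\kappa$-regular and let $v$ be a penalty. Then
\[
\Big|\ln\E\,e^{-H}+\inf_\Sigma\big[nI_f(\Sigma)+J_H(\Sigma)\big]\Big|\le C\,p\,n^{15/16},
\]
where the expectation is over i.i.d.\ observations from $f$, and $C$ depends only on $\kappa$ and $v$.
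\end{theorem}

The proof is in Appendix \ref{pT2}.

\section{Exact Exponents for Multivariate Distributions}

We now return to the event $\{S\lle Z\}$ and drop the regularity assumption.

\subsection{Log-Concave Distributions}

A density $f$ is log-concave if $-\ln f$ is a convex function with values in $(-\infty,\infty]$. Uniform distributions on convex bodies are included. Define
\[
J(\Sigma,Z)=\inf\{D(\Pi\|\gamma_\Sigma):\ \E_\Pi S=\Sigma,\ \ \Pi\{S\lle Z\}=1\},
\]
with $\inf\emptyset=\infty$. The following is the main result.

\begin{theorem}\label{T3}
For every $c_0\ge1$ and $\varepsilon>0$ there is an $n_0$ with the following property. Let $n\ge n_0$ and $p\le c_0n$. Let $f$ be any log-concave density on $\R^p$, with covariance $\Gamma$, and let $Z\lge\Gamma/n$. Then
\[
\Big|\ln\Pr\{S\lle Z\}+\inf_\Sigma\big[nI_f(\Sigma)+J(\Sigma,Z)\big]\Big|\le\varepsilon\,np .
\]
\end{theorem}

The proof is in Appendix \ref{pT3}.

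\subsection{Distributions with an Irreducible Symmetry Group}

We call a density \emph{irreducibly symmetric} if it is invariant under a compact group of orthogonal matrices that has no nontrivial invariant subspace. Examples are products of one even density and the uniform distributions on $\ell_q$ balls and Schatten balls. Centered symmetric Dirichlet distributions, viewed in their supporting hyperplane, are further examples.

For $0<c\le1$ and a probability measure $\nu$ on $[0,\infty)$, let
\[
\cI_c(\nu)=\frac12\int\big(\lambda-(1-c)\ln\lambda\big)\,d\nu-\frac c2\iint\ln|\lambda-\lambda'|\,d\nu\,d\nu-\text{const}.
\]
The constant is chosen so that the minimum, attained at the Marchenko--Pastur law, is zero. This is the rate function, at speed $np$, for the spectrum of a real Wishart matrix \cite{HP}. Put
\[
j_c(b)=\inf\Big\{\cI_c(\nu):\ \nu([0,b])=1,\ \int\lambda\,d\nu=1\Big\}.
\]
Then $j_c(b)=\infty$ for $b\le1$ and $j_c(b)=0$ for $b\ge(1+\sqrt c)^2$.

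\begin{theorem}\label{T4}
Fix $\rho>0$, and let $n\to\infty$ with $p<n$ and $p/n\to c\in(0,1]$. For each $n$, let the observations have an irreducibly symmetric log-concave density with covariance $\Id$. Define
\[
i_n(s)=\sup_{\theta\ge0}\Big[-\theta s-\frac1p\ln\E\,e^{-\theta|X_1|^2}\Big].
\]
Then
\[
-\frac1{np}\ln\Pr\{S\lle\rho\,\Id\}=\inf_{0<s\le1}\big[i_n(s)+j_c(\rho/s)\big]+o(1).
\]
For $c=1$ and $b>1$ we have
\begin{equation}\label{j1}
j_1(b)\ge\frac12\ln\frac4b+\Big(1-\frac2b\Big)^2-\frac14,\qquad\text{with equality for }\ \frac43\le b\le4 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{pT4}. The density enters only through the Chernoff exponent of the scalar $|X_1|^2$. As a check, take normal data, for which $i_n(s)=\frac12(s-1-\ln s)$ when $s\le1$. With $c=\rho=1$ the minimum is at $s=7/16$ and equals $\ln2-33/64$, which is the value found in \cite{VMB}.

\subsection{Uniform Distribution on a Ball}

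The last result is a sharp lower bound for the probability. It needs no symmetry.

\begin{theorem}\label{T5}
Fix $\rho>0$, and let $n\to\infty$ with $p<n$ and $p/n\to c\in(0,1]$. For every sequence of log-concave densities,
\[
\limsup_{n\to\infty}\,-\frac1{np}\ln\Pr\{S\lle\rho\,\E[S]\}\ \le\ B_c(\rho):=\inf_{0<s\le1}\Big[\frac12\ln\frac1s+j_c(\rho/s)\Big].
\]
For uniform distributions on Euclidean balls the limit exists and equals $B_c(\rho)$. Moreover,
\[
B_1(\rho)=\frac12\ln\frac4\rho-\frac14+\Big(1-\frac2\rho\Big)_+^2\qquad\text{for }0<\rho\le4 .
\]
\end{theorem}

The proof is in Appendix \ref{pT5}.

\section{Conclusion}

For log-concave data with $p=O(n)$, the lower-tail exponent of the sample covariance matrix is obtained by adding a universal Gaussian term to the cost of an i.i.d.\ change of measure and then optimizing the covariance. The proof uses the convexity of both the potential and the event. It does not cover discrete data or the opposite event $\{S\lge Z\}$, and it does not give a full large deviation principle for the spectrum.

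\appendix

\section{Proofs for Smooth Weight Functions}

\subsection{Preliminaries}

In this appendix $C$ and $c$ are positive constants depending only on $\kappa$ and $v$. A density, or its potential, is called \emph{regular} if it is $\kappa'$-regular for such a constant $\kappa'$. We use the following standard facts about a regular density $r=e^{-V}$ in any dimension; see \cite{BL,BGL}.

\begin{itemize}
\item[(P1)] If $0\prec M_1\lle\nabla^2V\lle M_2$, then $M_2^{-1}\lle\Cov(r)\lle M_1^{-1}$. Also $\Var_rF\le C\,\E_r|\nabla F|^2$ and $0\le\ln\E_re^F-\E_rF\le C\operatorname{Lip}(F)^2$.
\item[(P2)] For every density $q$, we have $W(q,r)^2\le C\,D(q\|r)$ and $D(q\|r)\le C\,\cF(q\|r)$.
\item[(P3)] If $0\lle\nabla^2G\lle C\,\Id$, then the Hessian of $x\mapsto-\ln\int e^{-G(x,y)}r(y)\,dy$ satisfies the same bounds.
\end{itemize}

Let $O$ be an orthogonal $n\times n$ matrix with first row $(1,-1,0,\dots,0)/\sqrt2$ and last row $(1,\dots,1)/\sqrt n$. Let $X$ have rows $x_1,\dots,x_n$, and let $Y$ consist of the first $k$ rows of $OX$. The sample covariance matrix is then $Y^\top Y/k$, so $H$ may be regarded as a function of $X$ or of $Y$.

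The sum of an even convex function over the singular values of a matrix is a convex function of the matrix \cite{Lewis}. Applying this to $v(\sigma^2)$ and to $C\sigma^2-v(\sigma^2)$ gives $0\lle\nabla^2H\lle C\,\Id$. In particular $\G$ and its conditional laws are regular.

\begin{lemma}\label{L1}
Let $r$ and $\tilde r$ be regular densities and let $\Delta=\ln(r/\tilde r)$. For $0<\tau\le c$,
\[
\E_r|\nabla\Delta|^2\le\frac2\tau D(r\|\tilde r)+2\tau\,\E_r|\nabla^2\Delta|^2 .
\]
\end{lemma}

\begin{proof}
Write $\tilde r=e^{-\tilde V}$. Choose $c$ so that $\tau\|\nabla^2\Delta\|\le\frac12$ and $\tau\|\nabla^2\tilde V\|\le1$. Let $r'$ be the image of $r$ under the diffeomorphism $x\mapsto x-\tau\nabla\Delta(x)$. Since $-\ln(1-a)\le a+a^2$ for $|a|\le\frac12$, a change of variables gives
\[
0\le D(r'\|\tilde r)\le D(r\|\tilde r)+\tau\E_r\big[\tr\nabla^2\Delta-\langle\nabla\tilde V,\nabla\Delta\rangle\big]+\tau^2\E_r|\nabla^2\Delta|^2+\frac\tau2\E_r|\nabla\Delta|^2 .
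\]
Integration by parts shows that the bracket has expectation $-\E_r|\nabla\Delta|^2$.
\end{proof}

\begin{lemma}\label{L2}
Write $Y=(w,Y')$, where $w$ is the first row. Let $V$ be an even regular potential on $\R^p$. Then
\[
F(Y')=\ln\int\exp\big(-V(w)-H(w,Y')+H(0,Y')\big)\,dw
\]
is Lipschitz with constant $C\sqrt{p/n}$.
\end{lemma}

\begin{proof}
The density $\pi\propto e^{-V-H(\cdot,Y')}$ is even and regular, so $\E_\pi ww^\top\lle C\,\Id$. With $B=Y'^\top Y'/k$,
\[
\nabla F=-2\,Y'\,\E_\pi\big[v'(B+ww^\top/k)-v'(B)\big].
\]
On $[0,\infty)$ the function $v'$ is a constant plus a smooth compactly supported function. By the Helffer--Sj\"ostrand formula \cite{Davies}, the latter equals $\int(\lambda-\zeta)^{-1}d\omega(\zeta)$ for a compactly supported complex measure $\omega$ on $\mathbb C$ with $\int|\operatorname{Im}\zeta|^{-3}\,d|\omega|\le C$.

Put $G=(B-\zeta)^{-1}$. Then
\[
(B+ww^\top/k-\zeta)^{-1}-G=-\frac1k\,G\,\frac{ww^\top}{1+w^\top Gw/k}\,G .
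\]
The imaginary part of $\zeta\,w^\top Gw$ is zero or has the sign of $\operatorname{Im}\zeta$. Hence $|1+w^\top Gw/k|\ge|\operatorname{Im}\zeta|/|\zeta|$. By the Cauchy--Schwarz inequality, the $\pi$-expectation of the middle fraction therefore has operator norm at most $C/|\operatorname{Im}\zeta|$. Also $\|G\|\le1/|\operatorname{Im}\zeta|$ and $\|Y'G\|\le C\sqrt k/|\operatorname{Im}\zeta|$. Integration against $\omega$ gives $\|\nabla F\|\le C/\sqrt k$. Since $\nabla F$ has rank at most $p$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{pT1}

Let $(x_1,\dots,x_n)$ have law $\G$, and write $x=x_1$, $y=x_2$. Define
\[
\psi(x,y)=-\ln\int e^{-H}\prod_{i\ge3}f(x_i)\,dx_i,\qquad g=-\nabla\ln(r/f).
\]
By (P3), both $\psi$ and $-\ln(r/f)$ are convex with bounded Hessians. In particular $r$ is regular. We have
\[
\nabla_x\psi(x,y)=\E[\nabla_{x_1}H\mid x,y],\qquad g(x)=\E[\nabla_{x_1}H\mid x].
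\]
A common translation of the observations does not change $H$. Thus $\sum_i\nabla_{x_i}H=0$, and $\E g=0$ by exchangeability.

We take $A=\E\,\nabla g(x)$, the mean Jacobian of $g$. It is symmetric and satisfies $0\lle A\lle C\,\Id$. We must show that
\begin{equation}\label{goal}
\E|g(x)-A(x-m)|^2\le Cp\,n^{-1/4}.
\end{equation}

\emph{Step 1: the force on $x$ hardly depends on $y$.} Let $e(x,y)=\nabla_x\psi(x,y)-g(x)$. By exchangeability,
\[
(n-1)\,\E|e(x,y)|^2=\E\Big\langle\nabla_{x_1}H-g(x_1),\ \sum_{j\ge2}e(x_1,x_j)\Big\rangle .
\]
Both vectors are centered given $x_1$. By the conditional Poincar\'e inequality, each coordinate of the first has variance at most $C$, and each coordinate of the second has variance at most $Cn$. Hence
\begin{equation}\label{add}
\E|e(x,y)|^2\le Cp/\sqrt n .
\end{equation}
The Fisher information of the law of $(x,y)$ relative to $r\otimes r$ equals $2\E|e|^2$. By (P2), the squared Wasserstein distance between these two laws is at most $Cp/\sqrt n$.

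\emph{Step 2: a stability estimate.} Put $z=(x+y)/\sqrt2$, $w=(x-y)/\sqrt2$ and $z_0=\E z$. Then $w$ is the first row of $Y$, and $Y'$ is a $1$-Lipschitz linear function of $(z,x_3,\dots,x_n)$. Define
\[
\psi_z(w)=\psi\Big(\frac{z+w}{\sqrt2},\frac{z-w}{\sqrt2}\Big)-\psi\Big(\frac z{\sqrt2},\frac z{\sqrt2}\Big).
\]
This function is even and convex, with bounded Hessian. Let $\nu_z$ be the regular law of $(x_3,\dots,x_n)$ with density proportional to $e^{-H(0,Y')}\prod_{i\ge3}f(x_i)$. For an even regular potential $V$, Lemma \ref{L2} and (P1) give
\[
\ln\int e^{-V-\psi_z}\,dw=\ln\E_{\nu_z}e^{F}=\E_{\nu_z}F+O(p/n).
\]
The potentials of $\nu_z$ and $\nu_{z_0}$ have gradients differing by at most $C|z-z_0|$. So $W(\nu_z,\nu_{z_0})\le C|z-z_0|$ by (P2). Using Lemma \ref{L2} again, we obtain
\begin{equation}\label{stab}
\Big|\ln\int e^{-V-\psi_z}\,dw-\ln\int e^{-V-\psi_{z_0}}\,dw\Big|\le\epsilon(z):=C\sqrt{p/n}\,|z-z_0|+Cp/n
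\end{equation}
for every even regular $V$. By (P1), $\E\,\epsilon(z)\le Cp/\sqrt n$.

\emph{Step 3: the force on $w$ hardly depends on $z$.} Fix $z$. Let $V_z(w)=U(x)+U(y)$, which is even in $w$ and regular, and let $\Delta=\psi_{z_0}-\psi_z$. The function
\[
\Lambda(a)=\ln\int e^{-V_z-\psi_z-a\Delta}\,dw
\]
is convex. Choose a constant $a_0\in(0,\frac12]$ such that $V_z-a_0\Delta$ is regular. Applying (\ref{stab}) to $V_z$ and to $V_z-a_0\Delta$ gives
\[
|\Lambda(1)-\Lambda(0)|\le\epsilon(z),\qquad|\Lambda(1-a_0)-\Lambda(-a_0)|\le\epsilon(z).
\]
By convexity $\Lambda(1-a_0)\le\Lambda(0)+\epsilon(z)$. Therefore $\Lambda(-a_0)\le\Lambda(0)+2\epsilon(z)$, and so $\Lambda'(0)\ge-2\epsilon(z)/a_0$.

Consider the regular densities $\pi_0\propto e^{-V_z-\psi_z}$ and $\pi_1\propto e^{-V_z-\psi_{z_0}}$. The first is the conditional density of $w$ given $z$, and
\[
D(\pi_0\|\pi_1)=\Lambda(1)-\Lambda(0)-\Lambda'(0)\le C\epsilon(z).
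\]
Apply Lemma \ref{L1} with $\tau=cn^{-1/4}$, use $|\nabla^2\Delta|^2\le Cp$, and average over $z$. With $g_0=\nabla\psi_{z_0}$, this yields
\begin{equation}\label{force}
\E|\nabla\psi_z(w)-g_0(w)|^2\le Cp\,n^{-1/4}.
\end{equation}

\emph{Step 4: linearity.} Note that $\sqrt2\,\nabla\psi_z(w)=\nabla_x\psi-\nabla_y\psi$. Define the $C$-Lipschitz map
\[
N(x,y)=g(x)-g(y)-\sqrt2\,g_0\Big(\frac{x-y}{\sqrt2}\Big).
\]
By (\ref{add}) and (\ref{force}), $\E|N|^2\le Cp\,n^{-1/4}$. By the last sentence of Step 1, this remains true when $x$ and $y$ are independent with density $r$. We now take them so.

Let $\bar g(x)=\sqrt2\,\E_yg_0((x-y)/\sqrt2)$ and $\xi=-\nabla\ln r(y)$. Integration by parts gives $\E\xi\xi^\top\lle C\,\Id$ and
\[
\E_y\big[N(x,y)\,\xi^\top\big]=\nabla\bar g(x)-A .
\]
Applying the Cauchy--Schwarz inequality to each row, we get $|\nabla\bar g(x)-A|^2\le C\,\E_y|N|^2$. Since $g_0$ is odd, $\E\bar g=0$. The Poincar\'e inequality now gives
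\[
\E|\bar g(x)-A(x-m)|^2\le C\,\E|N|^2 .
\]
Finally $g(x)-\bar g(x)=\E_yN$, and (\ref{goal}) follows. \qed

\subsection{Proof of Theorem \ref{T2}}\label{pT2}

Put $\delta^2=p\,n^{-1/4}$ and $\beta=\delta\sqrt p=p\,n^{-1/8}$, so that $\delta^2\le\beta$.

\subsubsection*{An interpolation}

Let $\alpha(x)=\frac12(x-m)^\top A(x-m)$ with $0\lle A\lle C\,\Id$, and let $q\propto fe^{-\alpha}$. Translate the coordinates so that $q$ is centered, and put $\Sigma=\Cov(q)$. By (P1), $c\,\Id\lle\Sigma\lle(A+\kappa\,\Id)^{-1}$.

For $0\le t\le\infty$, let $q_t=e^{-V_t}$ be the density of $e^{-t}x+\sqrt{1-e^{-2t}}\,x'$, where $x\sim q$ and $x'\sim N(0,\Sigma)$ are independent. Every $q_t$ has mean $0$ and covariance $\Sigma$. After normal noise with covariance $M$ is added to a signal, the Hessian of the potential is $M^{-1}-M^{-1}M'M^{-1}$, where $M'$ is the conditional covariance of the signal. Bounding $M'$ by (P1) gives
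\[
\big(e^{-2t}(A+\kappa\,\Id)^{-1}+(1-e^{-2t})\Sigma\big)^{-1}\lle\nabla^2V_t\lle\big(ce^{-2t}\Id+(1-e^{-2t})\Sigma\big)^{-1}.
\]
Hence $A+\kappa\,\Id\lle\nabla^2V_t\lle C\,\Id$ and $\|\nabla^2V_t-\Sigma^{-1}\|\le Ce^{-2t}$.

The Fokker--Planck equation reads $\partial_tq_t=\operatorname{div}(q_t\phi_t)$, where $\phi_t(x)=x-\Sigma\nabla V_t(x)$. The Hessian bound and integration by parts give
\begin{equation}\label{phi}
\operatorname{Lip}(\phi_t)\le Ce^{-2t},\qquad\E_{q_t}\phi_t=0,\qquad\E_{q_t}\phi_tx^\top=0 .
\end{equation}

For a quadratic polynomial $R$ with $\|\nabla^2R\|\le\kappa/2$, define
\[
u(t,R)=\frac1n\ln\int e^{-H}\prod_{i=1}^n\big(q_te^{\alpha-R}\big)(x_i)\,dx_i .
\]
Let $r_{t,R}$ be the density of $x_1$ under the normalized integrand, and put $d(t)=W(r_{t,0},q_t)$. After normalization, $q_te^{\alpha-R}$ is regular. For fixed $p$ and $R$ it has a Gaussian upper bound uniform in $t$, and $\partial_t\ln q_t$ grows at most quadratically. So $u$ and $d$ are continuous on $[0,\infty]$, and we may differentiate under the integral sign.

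\begin{lemma}\label{L3}
Suppose that $d(t_0)^2\le C\beta$ for $t_0=0$ or for $t_0=\infty$. Then $d(t)^2\le C\beta$ for all $t$, and $|u(0,0)-u(\infty,0)|\le C\beta$.
\end{lemma}

\begin{proof}
For a quadratic polynomial $Q$ put $[Q]=(\E_q|\nabla Q|^2)^{1/2}$. Both $[Q]$ and $\E_qQ$ are unchanged if $q$ is replaced by $q_t$, and $|\nabla^2Q|\le C[Q]$. If $\|\nabla^2Q\|\le C$ and $W(r,q_t)=d$, then an optimal coupling gives
\begin{equation}\label{basic}
(\E_r|\nabla Q|^2)^{1/2}\le[Q]+Cd,\qquad|\E_rQ-\E_qQ|\le d\,[Q]+Cd^2 .
\end{equation}

Fix $t$ and $R$, and write $r=r_{t,R}$ and $d=W(r,q_t)$. By Theorem \ref{T1} there is a quadratic polynomial $Q=Q_{t,R}$ with $\|\nabla^2Q\|\le C$ such that $r^*\propto q_te^{-Q}$ is regular and $\cF(r\|r^*)\le C\delta^2$. Thus $W(r,r^*)\le C\delta$. Put $d^*=W(r^*,q_t)$. By (P2) and by Lemma \ref{L1} with a small constant $\tau$,
\[
\E_qQ-\E_{r^*}Q=D(q_t\|r^*)+D(r^*\|q_t)\ge c\,([Q]^2+d^{*2}).
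\]
Comparison with (\ref{basic}) gives $[Q]\le Cd^*$. Also $|d-d^*|\le C\delta$ and $|\E_rQ-\E_{r^*}Q|\le C\delta(d^*+\delta)$. Consequently
\begin{equation}\label{ab}
[Q]\le C(d+\delta),\qquad\E_qQ-\E_rQ\ge c\,d^2-C\delta^2 .
\end{equation}

Next we bound the time derivative. Since $(\E_r|\phi_t|^2)^{1/2}\le Ce^{-2t}(\sqrt p+d)$,
\[
\partial_tu(t,R)=-\E_r\Big\langle\phi_t,\nabla\ln\frac r{q_t}\Big\rangle=\E_r\langle\phi_t,\nabla Q\rangle+O\big(e^{-2t}\delta(\sqrt p+d)\big).
\]
By (\ref{phi}), $\E_{q_t}\langle\phi_t,\nabla Q\rangle=0$. For an optimal coupling of $x'\sim r$ and $x\sim q_t$ we therefore have
\[
\E_r\langle\phi_t,\nabla Q\rangle=\E\langle\phi_t(x')-\phi_t(x),\nabla Q(x')\rangle+\E\langle(\nabla^2Q)\phi_t(x),x'-x\rangle .
\]
The Poincar\'e inequality gives $\E_{q_t}\phi_t\phi_t^\top\lle Ce^{-4t}\Id$, so $\E|(\nabla^2Q)\phi_t(x)|^2\le Ce^{-4t}[Q]^2$. Together with (\ref{basic}) and (\ref{ab}), this shows that
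\begin{equation}\label{du}
|\partial_tu(t,R)|\le Ce^{-2t}\big(W(r_{t,R},q_t)^2+\beta\big).
\end{equation}

Now fix $t$, and take $Q=Q_{t,0}$ and $R=\tau Q$, where $\tau$ is a small constant to be chosen. For any time $s$, apply (P2) to the two laws of the whole sample and divide the squared distance by $n$. This gives
\[
W(r_{s,R},r_{s,0})^2\le C\tau^2\,\E_{r_{s,0}}|\nabla Q|^2 .
\]
Hence, by (\ref{basic}) and (\ref{ab}),
\begin{equation}\label{pert}
W(r_{s,R},q_s)^2\le C\big(d(s)^2+\tau^2d(t)^2+\beta\big).
\end{equation}
The function $u$ is convex in $R$. By (\ref{ab}),
\[
u(t,R)-u(t,0)\ge-\tau\E_{r_{t,0}}Q\ge-\tau\E_qQ+c\tau d(t)^2-C\beta .
\]
By (\ref{basic}), (\ref{ab}), (\ref{pert}) and the hypothesis at $t_0$,
\[
u(t_0,R)-u(t_0,0)\le-\tau\E_{r_{t_0,R}}Q\le-\tau\E_qQ+C\tau^2d(t)^2+C\beta .
\]
Subtract these two inequalities, and bound the left side by integrating (\ref{du}) between $t_0$ and $t$. Using (\ref{pert}) once more, we find
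\[
c\tau d(t)^2\le C\tau^2d(t)^2+C\beta+C\Big|\int_{t_0}^te^{-2s}d(s)^2\,ds\Big| .
\]
For small $\tau$ the first term on the right can be absorbed. Gronwall's inequality in the variable $e^{-2t}\in[0,1]$ then gives $d(t)^2\le C\beta$. The last assertion follows from (\ref{du}).
\end{proof}

\subsubsection*{The normal endpoint}

For a symmetric matrix $P$, let $\Pi_P$ be the law of a $k\times p$ matrix with density
\[
\mathcal Z_P^{-1}\exp\Big(-\frac k2\tr(PS)-H\Big),
\]
and let $\Sigma_P=\E_{\Pi_P}S$. Put $K=\sup v'$. Since $H-K|Y|^2$ is bounded, $\mathcal Z_P$ is finite exactly when $P+2K\,\Id\succ0$. This parameter set is open, so $P\mapsto\Sigma_P$ is a diffeomorphism onto the positive definite cone \cite{BN}.

If $\E_\Pi S=\Sigma$, then $D(\Pi\|\gamma_\Sigma)=kh_\Sigma-h(\Pi)$. It follows that $\Pi_P$ attains the infimum in (\ref{defJH}) at $\Sigma=\Sigma_P$, and that
\begin{equation}\label{JP}
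J_H(\Sigma_P)=k\Big[h_{\Sigma_P}-\frac12\tr(P\Sigma_P)\Big]-\ln\mathcal Z_P,\qquad\nabla J_H(\Sigma_P)=\frac k2\big(\Sigma_P^{-1}-P\big).
\end{equation}
Integration by parts under $\Pi_P$ gives $\Sigma_P(\Sigma_P^{-1}-P)=2\,\E[Sv'(S)]$. The right side is symmetric and lies between $0$ and $2K\Sigma_P$. So the two factors on the left commute, and
\begin{equation}\label{grad}
0\lle\nabla J_H\lle kK\,\Id .
\end{equation}

\begin{lemma}\label{L4}
Under the hypothesis of Lemma \ref{L3}, if also $|m|^2\le C\beta$, then
\[
-\ln\E\,e^{-H}=nD(q\|f)+J_H(\Sigma)+O(p\,n^{15/16}).
\]
\end{lemma}

\begin{proof}
Since $f=qe^\alpha\,\E_fe^{-\alpha}$, we have
\[
-\ln\E\,e^{-H}=nD(q\|f)+n\E_q\alpha-nu(0,0).
\]
By Lemma \ref{L3} we may replace $u(0,0)$ by $u(\infty,0)$ with error $O(n\beta)$. Put $P=\Sigma^{-1}-A$, so that $\kappa\,\Id\lle P\lle C\,\Id$. In the integral defining $u(\infty,0)$, complete the square, change variables by $O$, and integrate out the last row. Since $\tr(A\Sigma)=p-\tr(P\Sigma)$, the result is
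\begin{equation}\label{endp}
n\E_q\alpha-nu(\infty,0)=n\Big[h_\Sigma-\frac12\tr(P\Sigma)\Big]-\ln\mathcal Z_P+O(n\beta).
\end{equation}
The same change of variables shows that
\begin{equation}\label{rowcov}
\Cov(r_{\infty,0})=\frac kn\Sigma_P+\frac1nP^{-1}.
\end{equation}
As $d(\infty)^2\le C\beta$, the Cauchy--Schwarz inequality gives $\|\Sigma_P-\Sigma\|_1\le C\sqrt{p\beta}=Cp\,n^{-1/16}$. Both matrices lie between $c\,\Id$ and $C\,\Id$. By (\ref{JP}) and (\ref{grad}), the right side of (\ref{endp}) equals $J_H(\Sigma)+O(p\,n^{15/16})$.
\end{proof}

\subsubsection*{The two inequalities}

Let $\cR_H$ be the infimum over $q$ of $nD(q\|f)+J_H(\Cov q)$. This is the infimum appearing in Theorem \ref{T2}.

First take $A$ and $m$ from Theorem \ref{T1}. Then $r_{0,0}=r$, so $d(0)\le C\delta$. Since $m$ is the mean of $r$ and $q$ has been centered, $|m|\le C\delta$. Lemma \ref{L4} with $t_0=0$ gives
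\begin{equation}\label{forward}
-\ln\E\,e^{-H}\ge\cR_H-Cp\,n^{15/16}.
\end{equation}

For the converse, we first note that $\cR_H$ is attained. Indeed $J_H\ge0$, so by (P2) a minimizing sequence has bounded second moments. Along a subsequence, the laws converge weakly to some $q$ and the covariances converge to a matrix dominating $\Cov q$. Relative entropy is lower semicontinuous, and $J_H$ is continuous and monotone by (\ref{grad}). Hence $q$ is a minimizer.

Center $q$, and put $\Sigma=\Cov q$ and $A=\frac2n\nabla J_H(\Sigma)$. Compare $q$ with $(1-a)q+aq'$ as $a\downarrow0$, using the convexity of $D$. This shows that $q$ minimizes $D(q'\|f)+\frac12\E_{q'}x^\top Ax$ over $q'$. Therefore $q=f_{A,0}$, and $0\lle A\lle2K\,\Id$ by (\ref{grad}).

Use this $q$ in the interpolation, with $m=0$. By (\ref{JP}), $\Sigma=\Sigma_{P_0}$ for $P_0=\Sigma^{-1}-\frac nkA$. The matrix $P=\Sigma^{-1}-A$ satisfies $\|P-P_0\|\le C/n$. By (P2), $W(\Pi_{P_0},\Pi_P)^2\le Cp/n$, whence $\|\Sigma_P-\Sigma\|_1\le Cp/n$. So $r_{\infty,0}$ is centered and, by (\ref{rowcov}), its covariance is within $Cp/n$ of $\Sigma$ in trace norm.

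The second inequality of (\ref{ab}) was proved without the hypothesis of Lemma \ref{L3}. It now gives $d(\infty)^2\le C\delta^2$. Lemma \ref{L4} with $t_0=\infty$ yields $-\ln\E\,e^{-H}\le\cR_H+Cp\,n^{15/16}$. \qed

\section{Proofs of Multivariate Exponents}

\subsection{Proof of Theorem \ref{T3}}\label{pT3}

After an affine change of variables, we may assume that $Z=\Id$, that $f$ is centered, and that $\Gamma\lle n\,\Id$. Constants $C$ now depend only on $c_0$. Write $J_\rho(\Sigma)=J(\Sigma,\rho\,\Id)$. For an integrable log-concave function $f$, not necessarily normalized, put
\[
\cL_\rho(f)=-\ln\int_{S\lle\rho\,\Id}\prod_if(x_i)\,dx_i,\qquad\cR_\rho(f)=\inf_q\big[nD(q\|f)+J_\rho(\Cov q)\big].
\]
Multiplying $f$ by a constant changes both quantities by the same amount. We must compare $\cL_1(f)$ with $\cR_1(f)$.

\emph{Step 1: properties of $J$.} Clearly $J_{a\rho}(a\Sigma)=J_\rho(\Sigma)$ for $a>0$. If $\Sigma'\lle\Sigma$, multiplying each row by the contraction $\Sigma'^{1/2}\Sigma^{-1/2}$ shows that
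\begin{equation}\label{mono}
J_\rho(\Sigma')\le J_\rho(\Sigma).
\end{equation}

A standard normal $k\times p$ matrix has norm at most $2(\sqrt k+\sqrt p)$ with probability at least $\frac12$. Conditioning on this event leaves the variance of the entries bounded below by an absolute constant. Rescale the conditioned matrix so that its entries have unit variance, and call it $G'$. Then $\E\,G'^\top G'=k\,\Id$ and $\|G'\|\le C_1\sqrt k$, where $C_1=C_1(c_0)$.

The relative entropy of the law of $G'$ with respect to $\gamma_{\Id}$ is at most $\ln2$, because matching the variance can only decrease it. In particular $J_1(C_1^{-2}\Id)\le\ln2$. Adding an independent copy of $\eta G'$ to $Y$ and using the data processing inequality, we also get
\begin{equation}\label{noise}
J_{(\sqrt\rho+C_1\eta)^2}(\Sigma+\eta^2\Id)\le J_\rho(\Sigma)+\ln2 .
\end{equation}

\emph{Step 2: moving the threshold.} Take $f$ upper semicontinuous, with a maximum at $x_0$. For $\rho\ge1$, the contraction $x\mapsto x_0+\rho^{-1/2}(x-x_0)$ does not decrease $f$ and has Jacobian $\rho^{-p/2}$. Applying it to the observations, or to $q$, gives
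\begin{equation}\label{scale}
0\le\cL_1(f)-\cL_\rho(f)\le\frac{np}2\ln\rho,\qquad0\le\cR_1(f)-\cR_\rho(f)\le\frac{np}2\ln\rho .
\end{equation}

\emph{Step 3: smoothing.} For $0<\eta\le1$, let $f_\eta$ be the convolution of $f$ with $N(0,\eta^2\Id)$. We claim that
\begin{equation}\label{smooth}
|\cL_1(f_\eta)-\cL_1(f)|+|\cR_1(f_\eta)-\cR_1(f)|\le C\sqrt\eta\,np+C .
\end{equation}

Let $E$ be the convex set of data matrices with $S\lle\Id$. The function $M\mapsto\Pr\{X+M\in E\}$ is log-concave and invariant under permutations of the rows. Following Mudholkar \cite{Mud}, average $M$ over these permutations. The average has identical rows, so adding it does not affect $S$. Hence $\Pr\{X+M\in E\}\le\Pr\{X\in E\}$, and so $\cL_1(f)\le\cL_1(f_\eta)$. Conversely, the norm bound in Step 1 gives $\cL_{(1+C\eta)^2}(f_\eta)\le\cL_1(f)+\ln2$.

Convolving $q$ with the same normal law and using (\ref{noise}) gives $\cR_{(1+C\eta)^2}(f_\eta)\le\cR_1(f)+\ln2$.

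For the remaining inequality, let $q$ have mean $m$, covariance $\Sigma$ and $D(q\|f_\eta)<\infty$. Minimize $D(\tilde q\|f_\eta)$ subject to
\[
\E_{\tilde q}(y-m)(y-m)^\top\lle(1+\eta)\Sigma .
\]
The constraint set is convex and weakly closed, and $q$ is strictly feasible. So there is a unique minimizer, and by Lagrange duality it has the form $\tilde q\propto f_\eta e^{-\alpha}$ with $\alpha$ a convex quadratic.

Give $(x,\xi)$ the density proportional to $f(x)\exp(-|\xi|^2/2-\alpha(x+\eta\xi))$. Then $x+\eta\xi$ has density $\tilde q$. By data processing, the density $q'$ of $x$ satisfies $D(q'\|f)\le D(\tilde q\|f_\eta)\le D(q\|f_\eta)$. By Pr\'ekopa's theorem, the density of $\xi$ is the standard normal density times a log-concave function. Thus $\Cov\xi\lle\Id$, and
\[
\Cov q'\lle(1+\eta)\Cov\tilde q+(\eta+\eta^2)\Cov\xi\lle(1+\eta)^2\Sigma+2\eta\,\Id .
\]
By (\ref{mono}) and (\ref{noise}), $\cR_{(1+C\sqrt\eta)^2}(f)\le\cR_1(f_\eta)+\ln2$. These four inequalities and (\ref{scale}) prove (\ref{smooth}).

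\emph{Step 4: strong log-concavity.} For $0<\theta\le1$, put $f_{\eta,m}(x)=f_\eta(x)e^{-\theta|x-m|^2/2}$. We claim that, for large $n$,
\begin{equation}\label{tilt}
\begin{aligned}
0&\le\inf_m\cL_1(f_{\eta,m})-\cL_1(f_\eta)\le\theta np+Cp\ln n,\\
0&\le\inf_m\cR_1(f_{\eta,m})-\cR_1(f_\eta)\le\theta np .
\end{aligned}
\end{equation}
The lower bounds hold because $f_{\eta,m}\le f_\eta$. For the upper bound on $\cR_1$, take $m$ to be the mean of $q$, and note that $J_1(\Cov q)<\infty$ forces $\Cov q\lle\Id$.

For $\cL_1$, let the observations have density $f_\eta$. Markov's inequality for $\tr S$ and (\ref{scale}) give $\Pr\{E\}\ge e^{-Cnp\ln n}$. The sample mean is log-concave with $\E|\overline X_n|^2\le2p$, so Borell's lemma gives $\Pr\{|\overline X_n|>n^4\}\le e^{-n^3}$ for large $n$. Cover the ball of radius $n^4$ by at most $(3n^4)^p$ unit balls. For the center $m$ of one of them,
\[
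\Pr\{E,\ |\overline X_n-m|\le1\}\ge\tfrac12(3n^4)^{-p}\Pr\{E\}.
\]
On this event $\sum_i|X_i-m|^2=k\tr S+n|\overline X_n-m|^2\le2np$. This proves (\ref{tilt}).

The Hessian of $-\ln f_{\eta,m}$ lies between $\theta\,\Id$ and $(\theta+\eta^{-2})\Id$. By (\ref{smooth}) and (\ref{tilt}), it now suffices to prove that, for each fixed $\kappa$, we have $\cL_1(f)-\cR_1(f)=o(np)$ uniformly over $\kappa$-regular densities $f=e^{-U}$.

\emph{Step 5: from the weight to the event.} Below, $C_*$ denotes constants depending only on $\kappa$ and $c_0$. Taking $q$ normal with covariance $C_1^{-2}\Id$, centered at the mode of $f$, gives $\cR_1\le C_*np$.

Fix $0<a\le1$ and $K\ge1/a$. Let $v_0$ be a penalty that vanishes on $(-\infty,1]$ and equals $\lambda-1-a$ for $\lambda\ge1+2a$. By convexity, $v_0(\lambda)\ge(\lambda-1-a)_+$. Use the penalty $v=Kv_0$, and write $\cL_H=-\ln\E\,e^{-H}$. Since $H$ vanishes when $S\lle\Id$, Theorem \ref{T2} gives
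\begin{equation}\label{soft}
\cL_H\le\cL_1,\qquad\cR_H\le\cR_1,\qquad\cL_H=\cR_H+o(np).
\end{equation}
In particular $\cL_H$ and $\cR_H$ are at most $C_*np$ for large $n$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(\lambda)=\exp(-(\lambda-1-a)_+/a)$. It is increasing, concave and bounded by $1+2a$. Let $T$ be the injective map on $k\times p$ matrices that keeps the singular vectors and replaces each eigenvalue $\lambda_i$ of $S$ by $\varphi(\lambda_i)$. By the formula for Lebesgue measure in singular value coordinates, its Jacobian is almost everywhere
\[
\operatorname{Jac}T=\prod_i\varphi'(\lambda_i)\Big(\frac{\varphi(\lambda_i)}{\lambda_i}\Big)^{(|k-p|-1)/2}\ \prod_{i<j}\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j},
\]
where the products run over the nonzero eigenvalues. By concavity $\varphi'(\lambda)\le\varphi(\lambda)/\lambda\le1$, and each divided difference is at least $\varphi'(\lambda_i)\varphi'(\lambda_j)$. Put $\chi=\sum_i(\lambda_i-1-a)_+$, so that $\chi\le H/(Kk)$. Then
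\begin{equation}\label{Tmap}
-\ln\operatorname{Jac}T\le(k+p)\chi/a,\qquad|TY-Y|^2\le k\tr(S-\varphi(S))\le k\chi .
\end{equation}

Apply $T$ to the matrix $Y$ of a sample with law $\G$, leaving the sample mean unchanged, and call the new law $\G'$. It is carried by $\{S\lle(1+2a)\Id\}$, so $\cL_{1+2a}\le D(\G'\|f^{\otimes n})$. We have $\cL_H=D(\G\|f^{\otimes n})+\E_\G H$. Hence $\E_\G\chi\le C_*p/K$ and, by (P2), $\E_\G\sum_i|\nabla U(x_i)|^2\le C_*np$. The bounds (\ref{Tmap}) control the changes in entropy and in $\sum_iU(x_i)$, and they give
\begin{equation}\label{hardL}
\cL_{1+2a}\le\cL_H+C_*np\big(K^{-1/2}+(aK)^{-1}\big).
\end{equation}

Next let $q$, with covariance $\Sigma$, satisfy $nD(q\|f)+J_H(\Sigma)\le C_*np$, and let $\Pi$ attain $J_H(\Sigma)$. Let $\Pi'$ be the image of $\Pi$ under $T$, and let $\Sigma'=\E_{\Pi'}S$. Then $\Sigma'\lle\Sigma$ and $\tr(\Sigma-\Sigma')\le C_*p/K$.

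Let $q'$ be the image of $q$ under the linear optimal transport map from $N(0,\Sigma)$ to $N(0,\Sigma')$, applied about the mean of $q$. Then $\Cov q'=\Sigma'$. The mean squared displacement equals the squared Wasserstein distance between these normal laws, which is at most $\tr(\Sigma-\Sigma')$. With $\ell=h_\Sigma-h_{\Sigma'}$, we obtain
\begin{align*}
nD(q'\|f)&\le nD(q\|f)+n\ell+C_*npK^{-1/2},\\
0\le D(\Pi'\|\gamma_{\Sigma'})&\le D(\Pi\|\gamma_\Sigma)-k\ell+C_*np(aK)^{-1}.
\end{align*}
The second line implies $\ell\le C_*p$. Adding the two lines and optimizing over $q$ gives
\begin{equation}\label{hardR}
\cR_{1+2a}\le\cR_H+C_*np\big(K^{-1/2}+(aK)^{-1}+n^{-1}\big).
\end{equation}

By (\ref{scale}), (\ref{soft}), (\ref{hardL}) and (\ref{hardR}),
\[
\frac{|\cL_1-\cR_1|}{np}\le a+C_*\big(K^{-1/2}+(aK)^{-1}\big)+o(1),
\]
uniformly in $f$ and in $p\le c_0n$. Let $n\to\infty$, then $K\to\infty$, and then $a\to0$. \qed

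\subsection{Proof of Theorem \ref{T4}}\label{pT4}

\emph{Step 1: reduction to scalar covariance.} We first show that Theorem \ref{T3} remains true when $q$ is restricted to densities invariant under the symmetry group of $f$. The restriction can only increase the infimum. So we need only check that the constructions used to bound $\cR_1$ from above by $\cL_1$ preserve invariance.

In (\ref{forward}), the vector $m$ and the matrix $A=\E\,\nabla g$ are invariant, and hence so is $q$. The remaining constructions are in Appendix \ref{pT3}.
\begin{itemize}
\item In Step 2, the mode may be averaged over the group.
\item In Step 3, $\tilde q$ is invariant because it is unique, and then $q'$ is invariant.
\item In Step 4, the function $m\mapsto\cL_1(f_{\eta,m})$ is invariant, and it is convex by Pr\'ekopa's theorem. So its infimum may be taken over invariant $m$.
\item In Step 5, $\Pi$ is invariant because it is unique, and the maps applied to $\Pi$ and $q$ commute with the group.
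\end{itemize}

For $p\ge2$, an invariant $q$ has mean zero and covariance $s\,\Id$ for some $s$. The variational formula for relative entropy gives $D(q\|f)\ge p\,i_n(s)$. For $s\le1$, equality holds for the invariant density proportional to $fe^{-\theta|x|^2}$ with a suitable $\theta\ge0$. Values $s>1$ may be discarded by (\ref{mono}). Hence
\begin{equation}\label{scalar}
-\frac1{np}\ln\Pr\{S\lle\rho\,\Id\}=\inf_{0<s\le1}\Big[i_n(s)+\frac{J_{\rho/s}(\Id)}{np}\Big]+o(1).
\end{equation}
Contracting $f$ toward the origin, which is a mode, shows that $0\le i_n(s)\le\frac12\ln(1/s)$.

\emph{Step 2: the limit of the normal term.} Fix $b>1$. By averaging over rotations of $\R^p$, the constraint $\E_\Pi S=\Id$ in $J_b(\Id)$ may be replaced by $\E_\Pi\tr S=p$. Lagrange duality gives $J_b(\Id)/(np)=\sup_{\theta\in\R}\Lambda_n(\theta)$, where
\[
\Lambda_n(\theta)=-\frac1{np}\ln\E_{\gamma_{\Id}}\Big[\mathbb I_{\{S\lle b\,\Id\}}\,e^{-\theta k(\tr S-p)}\Big].
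\]
Under $\gamma_{\Id}$, the eigenvalues of $S$ have density proportional to
\[
\prod_i\lambda_i^{(k-p-1)/2}e^{-k\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j| .
\]
Their empirical measure satisfies a large deviation principle at speed $np$ with the convex good rate function $\cI_c$ \cite{HP}. We claim that
\[
\Lambda_n(\theta)\to\min_{\nu([0,b])=1}\Big[\cI_c(\nu)+\theta\int(\lambda-1)\,d\nu\Big].
\]
The upper bound on the expectation follows from Varadhan's lemma on the closed set of measures carried by $[0,b]$. The lower bound follows from Jensen's inequality in the eigenvalue integral with respect to $\nu^{\otimes p}$, for $\nu$ with a bounded density supported inside $(0,b)$. Such measures suffice, as one sees by contracting $\nu$ slightly toward $1$ and mollifying.

The functions $\Lambda_n$ are concave, and their limit tends to $-\infty$ as $|\theta|\to\infty$. So their suprema converge. By the minimax theorem, $J_b(\Id)/(np)\to j_c(b)$.

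For $0<a<1$, the map $\lambda\mapsto1+a(\lambda-1)$ gives
\[
j_c(b)\le j_c(1+a(b-1))\le j_c(b)+\frac c2\ln\frac1a .
\]
Thus $j_c$ is finite and continuous on $(1,\infty)$. By lower semicontinuity it tends to infinity as $b\downarrow1$. Since $J_b(\Id)$ is monotone in $b$, the convergence is uniform on $[b_0,\infty)$ for each $b_0>1$. The infimum in (\ref{scalar}) is bounded, so values of $\rho/s$ close to $1$ do not contribute. This proves the formula for the exponent.

\emph{Step 3: the case $c=1$.} For $\nu$ on $[0,b]$ with mean one, write $\lambda=b(1+\cos t)/2$ and $m_j=\int\cos jt\,d\nu$. Then $m_1=2/b-1$. The expansion
\[
\ln|\cos t-\cos t'|=-\ln2-2\sum_{j\ge1}\frac{\cos jt\,\cos jt'}j
\]
gives
\[
\cI_1(\nu)=\frac12\ln\frac4b+\sum_{j\ge1}\frac{m_j^2}j-\frac14 .
\]
The constant is fixed by the Marchenko--Pastur law, for which $b=4$, $m_1=-\frac12$ and all other $m_j$ vanish. This proves the inequality in (\ref{j1}). If $|m_1|\le\frac12$, equality holds for the density $(1+2m_1\cos t)/\pi$ on $[0,\pi]$. \qed

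\subsection{Proof of Theorem \ref{T5}}\label{pT5}

We may assume that $\Gamma=\Id$. For $0<s\le1$, contract $f$ toward a mode by the factor $\sqrt s$. The resulting density has covariance $s\,\Id$ and relative entropy at most $\frac p2\ln(1/s)$. The upper bound now follows from Theorem \ref{T3} with $\Sigma=s\,\Id$ and from Step 2 of Appendix \ref{pT4}.

The uniform density $f$ on the ball of radius $\sqrt{p+2}$ has covariance $\Id$. The logarithm of the volume of this ball is $\frac p2\ln(2\pi e)+o(p)$. Any $q$ with covariance $s\,\Id$ has $h(q)\le\frac p2\ln(2\pi es)$. Therefore $i_n(s)=\frac12\ln(1/s)+o(1)$ uniformly for $0<s\le1$, and Theorem \ref{T4} gives the limit $B_c(\rho)$.

Finally, let $c=1$ and $\rho\le4$. By (\ref{j1}),
\[
\frac12\ln\frac1s+j_1(\rho/s)\ge\frac12\ln\frac4\rho+\Big(1-\frac{2s}\rho\Big)^2-\frac14 .
\]
Over $0<s\le1$, the right side is smallest at $s=\min\{1,\rho/2\}$. At that point $2\le\rho/s\le4$, so equality holds. \qed

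\end{document}
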